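# Root-n bounds on treatment effects at almost every level of unobserved confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Rosenbaum's $\Gamma$-selection bias model, Yadlowsky, Namkoong, Basu, Duchi and Tian estimate bounds on the average treatment effect at the root-$n$ rate when the outcome has a bounded conditional density. They ask whether this condition can be dropped. We show that it cannot be dropped at any prescribed $\Gamma>1$, and that it can be dropped at almost every $\Gamma$.

Assume overlap, more than two moments, and conditional outcome dispersion bounded away from zero. Suppose that the conditional outcome distribution is learned at rate $n^{-r}$, $1/4<r\le 1/2$, in root mean square Wasserstein distance, and the propensity score at rate $n^{-r_e}$ with $r+r_e>1/2$. Then an orthogonal score estimator is root-$n$ consistent and asymptotically normal for all $\Gamma$ outside a set of Hausdorff dimension at most $1/(2r)-1$. No density or margin condition is needed. Given uniform nuisance rates, a data-driven widening makes the confidence interval valid at every $\Gamma$ and is negligible at almost every $\Gamma$.

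The dimension bound is optimal. For three-valued outcomes whose probabilities are $p$-smooth in $d$ covariates, the smallest worst-case dimension that any estimator achieves is exactly $\min\{1,d/(2p)\}$. If $p<d/2$, every estimator fails, under some single distribution, at almost every $\Gamma$ in a given interval. We obtain parallel dimension bounds for the marginal sensitivity model.

## 1 Introduction

Let $Z\in\{0,1\}$ be a treatment, $Y(1),Y(0)$ real potential outcomes, and $X\in\mathbb R^d$ observed covariates. We observe $n$ independent copies $O_i$ of $O=(X,Z,Y)$, where $Y=Y(Z)$, and wish to learn about the average treatment effect (ATE) $\mathbb E[Y(1)-Y(0)]$. When an unobserved variable $U$ confounds the treatment, the ATE is not identified. A sensitivity analysis then reports bounds on it for a range of assumed strengths of confounding.

Such bounds solve optimization problems, so they are often nonsmooth functionals of the data distribution. Existing root-$n$ theory handles this by assuming that the nonsmooth points carry little probability, through a bounded density or a margin condition. A density is unavailable for counts, ordinal scores and zero-inflated costs, and margin conditions are hard to check. We show that the sensitivity parameter itself supplies the missing regularity, and we determine how large the set of parameter values is at which it fails to do so.

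### 1.1 Bounded selection on unobservables

Assume that $\{Y(1),Y(0)\}\perp\!\!\!\perp Z\mid X,U$. The $\Gamma$-selection bias condition of Rosenbaum [18] states that, given $X$, the odds of treatment at any two values of $U$ differ by a factor of at most $\Gamma$.

Let $\psi_\Gamma(t)=\max(t,0)+\Gamma\min(t,0)$. For a distribution $F$ with finite mean, put
$$\Psi_\Gamma(t;F)=\int\psi_\Gamma(y-t)\,dF(y).$$
Let $\theta_\Gamma(F)$ be the unique root of $\Psi_\Gamma(\cdot;F)$, which is an expectile of $F$, and let
$$\nu_\Gamma(F)=1+(\Gamma-1)F(\theta_\Gamma(F)-).$$
Write $F_x$ for the law of $Y$ given $X=x,Z=1$, and $e(x)=P(Z=1\mid X=x)$. Yadlowsky et al. [22] show that $\mathbb E[Y(1)]$ is at least
$$\mu_\Gamma=\mathbb E\big[ZY+(1-Z)\theta_\Gamma(F_X)\big].\tag{1.1}$$
They estimate this bound using the orthogonal score
$$\phi_\Gamma(O)=ZY+(1-Z)\theta_\Gamma(F_X)+Z\,\frac{1-e(X)}{e(X)}\,\frac{\psi_\Gamma(Y-\theta_\Gamma(F_X))}{\nu_\Gamma(F_X)}.\tag{1.2}$$
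Their lower bound on the ATE is the sum of (1.1) and the same functional of $(X,1-Z,-Y)$. Upper bounds follow by changing the sign of $Y$. It therefore suffices to study $\mu_\Gamma$.

### 1.2 Goal: Inference without a density condition

Theorem 4.1 of [22] proves asymptotic normality when $F_x$ has a bounded density. The discussion preceding it suggests that root-$n$ consistency might survive without this assumption, with a different limit law, and calls for a version of Neyman orthogonality suited to nondifferentiable scores. Our answer has three parts.

1. Orthogonality is restored by averaging over $\Gamma$. The absolute remainder of (1.2), integrated over $\Gamma$, is at most quadratic in the Wasserstein error, for every nondegenerate outcome distribution (Theorem 2.1).
2. Under the overlap, moment, dispersion and rate conditions of Section 3, the usual normal limit holds outside a set of $\Gamma$ of dimension at most $1/(2r)-1$ (Theorem 3.1).
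3. No estimator can remove the exceptional set or reduce its worst-case dimension. At a prescribed $\Gamma>1$, even infinitely smooth outcome probabilities do not suffice for root-$n$ consistency (Theorem 4.1).

**Notation.** Fix any $1<\bar\Gamma<\infty$ and let $I=[1,\bar\Gamma]$. We identify distributions with their distribution functions. The Wasserstein distance is $W(F,G)=\int|F-G|\,dt$, which equals the minimum of $\mathbb E|Y-Y'|$ over couplings. The dispersion of $F$ is $s(F)=\inf_t\int|y-t|\,dF(y)$. Norms $\|\cdot\|_q$ are taken under $P$ with fitted functions held fixed, and $p$-smooth means Hölder of order $p$.

We write $\dim$ for Hausdorff dimension. For $0<\alpha\le1$, a probability measure $\lambda$ on $I$ is *$(K,\alpha)$-diffuse* if $\lambda(J)\le K|J|^\alpha$ for all intervals $J$. We use both directions of Frostman's lemma [17, Theorem 8.8]. A Borel set of dimension greater than $\alpha$ carries such a measure for some $K$. Conversely, a Borel set with positive mass under such a measure has dimension at least $\alpha$.

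### 1.3 Related Work

The closest results are those of [22] and of Dorn, Guo and Kallus [7]. The latter estimate the sharp bounds [6] in the marginal sensitivity model of Tan [20]. Their efficiency theorem assumes a bounded density for continuous outcomes. For binary outcomes it assumes a bounded density for the regression function, together with supremum-norm rates. Margin conditions or smoothed targets are also used for other covariate-assisted bounds [3, 15], and margin conditions for optimal treatment values [16].

By Lebesgue's differentiation theorem, a margin condition with exponent one holds at almost every threshold. That observation does not give our result. With mean square errors, such a condition controls the remainder only by the $4/3$ power of the error [1], which would require $r>3/8$. We need $r>1/4$, the usual exponent in double machine learning [5].

Without covariates, sample expectiles have non-normal limits at atoms [11, 22], and Zwingmann and Holzmann [23] prove weak convergence of the whole expectile process without a density. Hirano and Porter [10] rule out regular estimators at points of nondifferentiability, although root-$n$ consistent ones may still exist. With continuous covariates we show that the rate itself is lost. Jin and Syrgkanis [12] prove minimax lower bounds for debiased estimation of a fixed functional. Our lower bounds hold at one distribution, for a continuum of functionals.

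Several of our tools are borrowed. Integrating against a Frostman measure to bound an exceptional parameter set goes back to Kaufman [13]. The lower bound combines the moment-matching priors of [14, 4], a function with many critical values in the manner of Whitney [21], and the Fatou argument for individual lower bounds in [9, Chapter 3].

### 1.4 Outline

Section 2 gives the basic inequality without covariates. Section 3 develops estimation and inference with covariates, and Section 4 establishes optimality. Proofs are in the appendices.

## 2 With no observed covariates

### 2.1 The remainder of the orthogonal score

Let $G$ be an approximation to $F$. The error left after the correction in (1.2) is
$$R_\Gamma(F,G)=\theta_\Gamma(G)+\frac{\Psi_\Gamma(\theta_\Gamma(G);F)}{\nu_\Gamma(G)}-\theta_\Gamma(F).$$
At a fixed $\Gamma$ it can be of first order.

**Example 1** (Three outcome values). Let $a=1/(2\bar\Gamma+4)$. For $t\in[1/2,\bar\Gamma+1]$, let $F^t$ give the values $-1,0,1$ the probabilities $a$, $1-a-at$, $at$. Then
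$$\theta_\Gamma(F^t)=\frac{a(t-\Gamma)}{1+(\Gamma-1)a}\quad(t\le\Gamma),\qquad \theta_\Gamma(F^t)=\frac{a(t-\Gamma)}{1+(\Gamma-1)(1-at)}\quad(t\ge\Gamma).\tag{2.1}$$
For $\Gamma>1$ this has a kink at $t=\Gamma$. As $u\downarrow0$, both $R_\Gamma(F^{\Gamma+u},F^{\Gamma-u})$ and $W(F^{\Gamma+u},F^{\Gamma-u})$ are of exact order $u$.

### 2.2 Orthogonality on average over $\Gamma$

The remainder is large only when $\theta_\Gamma(F)$ is near a concentration of mass. As $\Gamma$ grows, the expectile passes any such point at a speed bounded below.

**Lemma 2.1.** *For $F,G$ with finite means and $\Gamma<\Gamma'$ in $I$,*
$$\sup_{\gamma\in I}|\theta_\gamma(F)-\theta_\gamma(G)|\le\bar\Gamma\, W(F,G),\qquad \theta_\Gamma(F)-\theta_{\Gamma'}(F)\ge\frac{s(F)}{2\bar\Gamma^2}(\Gamma'-\Gamma).$$

The first inequality is known [2]. Together they give the following bound.

**Theorem 2.1.** *Let $F,G$ have finite means, with $s(F)>0$. For every $(K,\alpha)$-diffuse $\lambda$,*
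$$\int|R_\Gamma(F,G)|\,\lambda(d\Gamma)\le 8\bar\Gamma^5K\,\frac{W(F,G)^{1+\alpha}}{s(F)^\alpha}.\tag{2.2}$$

See Appendix A for both proofs. For uniform $\lambda$ the bound is quadratic. The absolute value is inside the integral, so the inequality says something about individual values of $\Gamma$. The atoms of $G$ need not be at the same locations as those of $F$.

## 3 Sensitivity of the ATE with observed covariates

### 3.1 Proposed estimation methodology

Let $m=m_n$ be the largest power of two not exceeding $n/\log n$, and let $N=n-m$. Use the first $m$ observations to fit a propensity score $\hat e$ and a conditional distribution $\hat F_x$, by any measurable method. The same fit serves all $\Gamma$. Substituting it in (1.2) gives a score $\hat\phi_\Gamma$.

Let $\hat\mu_\Gamma$ and $\hat\sigma_\Gamma^2$ be the sample mean and variance of $\hat\phi_\Gamma$ over the other $N$ observations, and put
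$$T_{n,\Gamma}=\sqrt N(\hat\mu_\Gamma-\mu_\Gamma)/\hat\sigma_\Gamma.$$
Since $m/n\to0$, the split has no first-order cost. Taking $m$ to be a power of two lets us pass from an average over $\Gamma$ to almost every $\Gamma$.

### 3.2 Asymptotic properties

**Assumption 1.** For constants $\epsilon,s_0>0$, $q>2$ and $C_q<\infty$, we have $e(X)\ge\epsilon$ and $s(F_X)\ge s_0$ almost surely, and $\mathbb E[Z|Y|^q]\le C_q$.

**Assumption 2.** The fit on $m$ observations satisfies $\epsilon\le\hat e\le1$. With $w_m(x)=W(\hat F_x,F_x)$, there are $r\in(1/4,1/2]$ and $r_e>1/2-r$ such that
$$\|w_m\|_2=O_P(m^{-r}),\qquad\|\hat e-e\|_2=O_P(m^{-r_e}),\qquad\|w_m\|_q=O_P(1).$$

These assumptions allow discrete, mixed and singular outcomes, including atoms that move with $x$. They impose no rate for estimating $\nu_\Gamma(F_x)$, which can be discontinuous in $x$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

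*(a) There is a set $E\subset I$, depending on $P$ and the fitting method, with*
$$\dim E\le\frac1{2r}-1<1,$$
*such that for every $\Gamma\in I\setminus E$,*
$$\sqrt n(\hat\mu_\Gamma-\mu_\Gamma)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi_\Gamma(O_i)-\mu_\Gamma\}+o_P(1),\qquad T_{n,\Gamma}\overset d\to N(0,1).\tag{3.1}$$
*In particular, (3.1) holds for Lebesgue almost every $\Gamma$.*

*(b) Suppose that the assumptions hold over a class $\mathcal P$, with common constants and uniform $O_P$ bounds. If $\lambda$ is $(K,\alpha)$-diffuse with $\alpha>1/(2r)-1$, then*
$$\sup_{P\in\mathcal P}\int\sup_t\big|P(T_{n,\Gamma}\le t)-\Phi(t)\big|\,\lambda(d\Gamma)\to0,$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix B.1. The limit in (3.1) is the one that [22] obtains under a bounded density. If the assumptions hold in both arms, adding the expansions gives the same conclusion for the bounds on the ATE. By (b), an analyst who draws $\Gamma$ uniformly from any fixed subinterval of $I$ obtains a Wald interval with asymptotically exact coverage, uniformly over $\mathcal P$.

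**Corollary 3.1.** *Let Assumption 1 hold. Suppose that $X$ has a density on $[0,1]^d$ bounded above and away from zero, and that $Y$ takes values in a known finite set. If $e$ and the functions $x\mapsto F_x(\{y\})$ are $p$-smooth with $p>d/2$, then with local polynomial fits, (3.1) holds outside a set of dimension at most $d/(2p)$.*

### 3.3 Confidence intervals valid at every $\Gamma$

Some values of $\Gamma$ are not chosen by the analyst, such as the one at which a bound crosses zero. With uniform nuisance rates, we can protect against an exceptional value.

Let $d_L(F,G)$ be the Lévy distance, the least $\eta$ such that $G(t-\eta)-\eta\le F(t)\le G(t+\eta)+\eta$ for all $t$. Choose $r'\in(1/4,1/2)$, put $\delta_n=n^{-r'}$, and define
$$\hat\kappa_\Gamma(x)=\hat F_x\big(\theta_\Gamma(\hat F_x)+\delta_n\big)-\hat F_x\big(\theta_\Gamma(\hat F_x)-\delta_n\big),\qquad\hat\Delta_\Gamma=\frac{\delta_n}N\sum_{i>m}\hat\kappa_\Gamma(X_i).$$

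**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\eta_n:=\operatorname*{ess\,sup}_x\{W(\hat F_x,F_x)+d_L(\hat F_x,F_x)\}=o_P(\delta_n).\tag{3.2}$$
*Then for every $z>0$,*
$$\liminf_{n\to\infty}\inf_{\Gamma\in I}P\Big(|\hat\mu_\Gamma-\mu_\Gamma|\le z\hat\sigma_\Gamma/\sqrt N+\hat\Delta_\Gamma\Big)\ge2\Phi(z)-1.$$
*This bound is uniform over any class on which the assumptions hold uniformly. For each $P$, we also have $\hat\Delta_\Gamma=o_P(n^{-1/2})$ for all $\Gamma$ outside a set of dimension at most $1/(2r')-1$.*

See Appendix B.2 for the proof. In the setting of Corollary 3.1, condition (3.2) holds whenever $r'<p/(2p+d)$.

### 3.4 Treatment rules and the marginal sensitivity model

Let $F'_x$ be the law of $-Y$ given $X=x,Z=0$. The lower bound of [22] on the conditional average treatment effect is
$$\tau_\Gamma(x)=e(x)\{\operatorname{mean}(F_x)+\theta_\Gamma(F'_x)\}+(1-e(x))\{\theta_\Gamma(F_x)+\operatorname{mean}(F'_x)\}.$$
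Treating those with $\tau_\Gamma(x)>0$ guarantees a gain of $V_\Gamma=\mathbb E\max\{\tau_\Gamma(X),0\}$ over treating nobody. At $\Gamma=1$ this is the nonregular optimal value problem of [16].

Let $\hat\tau_\Gamma$ be the plug-in estimate and let $\hat\pi_\Gamma=1\{\hat\tau_\Gamma>0\}$. Let $\hat\phi'_\Gamma$ be the fitted score for $(X,1-Z,-Y)$, with propensity estimate $1-\hat e$.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold in both arms with $r_e\ge r$. Suppose that the true and fitted outcome distributions are supported in a fixed bounded interval. For all $\Gamma$ outside a set of dimension at most $1/(2r)-1$,*
$$V_\Gamma-\int\hat\pi_\Gamma\tau_\Gamma\,dP_X=o_P(n^{-1/2}).$$
*If also $V_\Gamma>0$, the sample mean of $\hat\pi_\Gamma(\hat\phi_\Gamma+\hat\phi'_\Gamma)$ over $i>m$ is root-$n$ consistent for $V_\Gamma$, and its studentized error converges to $N(0,1)$.*

Next consider the marginal sensitivity model with parameter $\Lambda\in I$. Its sharp bound [6, 7] replaces $\theta_\Gamma(F)$ in (1.1) by $\int H_\Lambda(y;F)\,dF(y)$, where
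$$H_\Lambda(y;F)=Q_\Lambda(F)+\Lambda^{-1}\psi_{\Lambda^2}(y-Q_\Lambda(F)),\qquad Q_\Lambda(F)=\inf\{t:F(t)\ge(1+\Lambda)^{-1}\}.$$
With $\hat\varrho(x)=\int H_\Lambda(y;\hat F_x)\,d\hat F_x(y)$, the fitted score of [7] is
$$ZY+(1-Z)\hat\varrho(X)+Z\frac{1-\hat e(X)}{\hat e(X)}\{H_\Lambda(Y;\hat F_X)-\hat\varrho(X)\}.\tag{3.3}$$

**Proposition 3.2.** *Let Assumptions 1 and 2 hold with $w_m(x)=\|\hat F_x-F_x\|_{L^1(\mathbb R)}+\|\hat F_x-F_x\|_{L^2(\mathbb R)}$. For all $\Lambda$ outside a set of dimension at most $1/(2r)-1$, the sample mean of (3.3) over $i>m$ is root-$n$ consistent for the sharp bound, and its studentized error converges to $N(0,1)$.*

Both proofs are in Appendix B.3. For binary outcomes, $w_m$ in Proposition 3.2 is twice the absolute regression error, so mean square rates suffice.

## 4 Optimality

Let $\mathcal P_p$ consist of the following laws. The covariate $X$ is uniform on $[0,1]^d$, and $Z$ is an independent fair coin. The outcome takes values in $\{-1,0,1\}$, with conditional probabilities that are $p$-smooth and bounded away from zero. Define $\mathcal P_\infty$ with infinitely differentiable probabilities.

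An *estimator* is any sequence $\tilde\mu_n(\Gamma)$ that is jointly measurable in $\Gamma$ and the data. It *fails* at $(P,\Gamma)$ if
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\tilde\mu_n(\Gamma)-\mu_\Gamma|>t\big)\ge\tfrac12\qquad\text{for every }t<\infty.$$

**Theorem 4.1.** *Fix $\Gamma_0\in(1,\bar\Gamma)$ and any estimator.*

*(a) There is $P\in\mathcal P_\infty$ such that the estimator fails at $(P,\Gamma_0)$.*

*(b) If $p\ge d/2$, there is $P\in\mathcal P_p$ under which it fails on a subset of $[\Gamma_0,\bar\Gamma]$ of dimension at least $d/(2p)$.*

*(c) If $0<p<d/2$, there is $P\in\mathcal P_p$ under which it fails at almost every $\Gamma\in[\Gamma_0,\bar\Gamma]$.*

*The smoothness bounds on $P$ do not depend on the estimator. The same statements hold in the marginal sensitivity model with a binary outcome.*

The proof is in Appendix C. In each part, $P$ is one fixed distribution that does not vary with $n$. Combining the theorem with Corollary 3.1 gives the exact size of the unavoidable exceptional set.

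**Corollary 4.1.** *For every $p>0$ and $d\ge1$,*
$$\inf_{\tilde\mu}\ \sup_{P\in\mathcal P_p}\ \dim\big\{\Gamma\in I:\ \tilde\mu_n(\Gamma)-\mu_\Gamma\ne O_P(n^{-1/2})\big\}=\min\Big\{1,\frac d{2p}\Big\}.$$

Since $r=p/(2p+d)$ gives $1/(2r)-1=d/(2p)$, the dimension bound in Theorem 3.1 cannot be lowered. In $\mathcal P_p$ the propensity score is known, so at $\Gamma=1$ the treated sample mean is root-$n$ consistent for every $p$. The difficulty comes entirely from the sensitivity analysis.

The estimator of [22] can also fail when all of its nuisance rate conditions hold. Take $\Gamma>1$, $e=1/2$ and $F_x=F^\Gamma$ from Example 1. Supply the true $e$ and $\nu_\Gamma$, and estimate $\theta_\Gamma=0$ by the constant $n^{-1/3}$. The slope of $\Psi_\Gamma$ to the right of zero differs from $-\nu_\Gamma$, so the bias is of exact order $n^{-1/3}$.

## 5 Discussion

The density condition in [22] cannot simply be dropped, but under Assumptions 1 and 2 it matters only on a null set of sensitivity parameters. The reason is that the kinks of the bound move with $\Gamma$, while the nuisance fit does not. Our argument uses this through inequality (2.2), which would be the natural statement to seek in other sensitivity models.

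Several limits remain. The speed in Lemma 2.1 vanishes with the conditional dispersion, so nearly deterministic outcomes are not covered. At $p=d/2$ the exceptional set can have dimension one, and we do not determine whether it can be forced to have positive measure. The guarantees are asymptotic, and convergence may be slow near an exceptional $\Gamma$. Finally, we study the ATE bounds of [22] as defined there and make no claim that they are sharp.

## A Proofs for results without covariates

The function $t\mapsto\Psi_\Gamma(t;F)$ is Lipschitz, and its derivative is $-\{1+(\Gamma-1)F(t)\}\in[-\bar\Gamma,-1]$ almost everywhere.

**Proof of Lemma 2.1.** Since $\psi_\gamma$ is $\bar\Gamma$-Lipschitz and $\Psi_\gamma(\theta_\gamma(G);G)=0$,
$$|\Psi_\gamma(\theta_\gamma(G);F)|\le\bar\Gamma\, W(F,G).\tag{A.1}$$
The derivative bound gives the first claim.

For the second, let $Y\sim F$ and $\theta=\theta_\Gamma(F)$. The equation $\mathbb E(Y-\theta)_+=\Gamma\,\mathbb E(\theta-Y)_+$ gives $(1+\Gamma)\mathbb E(\theta-Y)_+=\mathbb E|Y-\theta|\ge s(F)$. Hence
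$$\Psi_{\Gamma'}(\theta;F)=-(\Gamma'-\Gamma)\,\mathbb E(\theta-Y)_+\le-(\Gamma'-\Gamma)\frac{s(F)}{2\bar\Gamma}.$$
As $\Psi_{\Gamma'}(\cdot;F)$ is decreasing and $\bar\Gamma$-Lipschitz, its root is at least $(\Gamma'-\Gamma)s(F)/(2\bar\Gamma^2)$ below $\theta$. ∎

**Proof of Theorem 2.1.** Write $w=W(F,G)$, $\theta=\theta_\Gamma(F)$, $\hat\theta=\theta_\Gamma(G)$ and $\hat\nu=\nu_\Gamma(G)\ge1$. Integrating the derivative of $\Psi_\Gamma(\cdot;F)$ from $\theta$ to $\hat\theta$ gives
$$R_\Gamma(F,G)=\frac{\Gamma-1}{\hat\nu}\int_\theta^{\hat\theta}\{G(\hat\theta-)-F(t)\}\,dt.\tag{A.2}$$
Take $Y\sim F$ and $Y'\sim G$ with $\mathbb E|Y-Y'|=w$. This coupling does not depend on $\Gamma$. Put
$$L=|Y-Y'|+\bar\Gamma w,\qquad D_\Gamma=\Pr(|Y-\theta_\Gamma(F)|\le L),$$
and note that $\mathbb EL\le2\bar\Gamma w$.

Let $t$ lie between $\theta$ and $\hat\theta$, so that both $t$ and $\hat\theta$ are within $\bar\Gamma w$ of $\theta$. If $Y\le t$ and $Y'\ge\hat\theta$, then $-L\le Y-\theta\le\bar\Gamma w$. If $Y\ge t$ and $Y'\le\hat\theta$, then $-\bar\Gamma w\le Y-\theta\le L$. Therefore
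$$|F(t)-G(\hat\theta-)|\le D_\Gamma,\qquad|F(t-)-G(\hat\theta-)|\le D_\Gamma.\tag{A.3}$$
With (A.2), this gives $|R_\Gamma(F,G)|\le\bar\Gamma^2wD_\Gamma$.

For fixed $(Y,Y')$, Lemma 2.1 shows that $\{\Gamma:|Y-\theta_\Gamma(F)|\le L\}$ is an interval of length at most $4\bar\Gamma^2L/s(F)$. By Fubini's theorem and Jensen's inequality,
$$\int D_\Gamma\,\lambda(d\Gamma)\le K\,\mathbb E\Big(\frac{4\bar\Gamma^2L}{s(F)}\Big)^\alpha\le K\Big(\frac{8\bar\Gamma^3w}{s(F)}\Big)^\alpha.$$
Multiplying by $\bar\Gamma^2w$ proves (2.2). ∎

## B Proofs for semiparametric results

**Lemma B.1.** *Let $r\in(1/4,1/2]$, and let $B_j\ge0$ be Borel functions on $I$. Suppose that for all $K,\alpha$ and every $(K,\alpha)$-diffuse $\lambda$,*
$$\int B_j\,d\lambda=O\big(j^2\,2^{-jr(1+\alpha)}\big).$$
*Then $j2^{j/2}B_j(\Gamma)\to0$ outside a set of dimension at most $1/(2r)-1$.*

**Proof.** The set where convergence fails is Borel. If its dimension were larger, it would carry a $(K,\alpha)$-diffuse $\lambda$ with $r(1+\alpha)>1/2$. But then $\int\sum_jj2^{j/2}B_j\,d\lambda<\infty$, so the terms tend to zero $\lambda$-almost everywhere. This is a contradiction. ∎

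### B.1 Proofs of Theorem 3.1 and Corollary 3.1

Let $b_\Gamma=\int\hat\phi_\Gamma\,dP-\mu_\Gamma$ be the bias given the training sample.

**Step 1: A central limit theorem at every $\Gamma$.** Lemma 2.1, with $G$ a point mass at zero, gives $|\theta_\Gamma(\hat F_x)|\le\bar\Gamma\{\int|y|\,dF_x+w_m(x)\}$. By Assumptions 1 and 2, it follows that $\sup_\Gamma\|\hat\phi_\Gamma\|_q=O_P(1)$.

Given $X$ and $Z=1$, the fitted score is an increasing function of $Y$ with slope at least one. Its variance given the training sample is therefore at least
$$\mathbb E[e(X)\operatorname{Var}(Y\mid X,Z=1)]\ge\epsilon s_0^2=:\sigma_0^2.$$
Apply the Berry–Esseen bound and the law of large numbers conditionally on the training sample. Both are uniform under a bound on a moment of order greater than two. We obtain
$$\frac{\sqrt N(\hat\mu_\Gamma-\mu_\Gamma-b_\Gamma)}{\hat\sigma_\Gamma}\overset d\to N(0,1),\qquad\hat\sigma_\Gamma=O_P(1),\qquad P(\hat\sigma_\Gamma<\sigma_0/2)\to0.\tag{B.1}$$
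These statements are uniform in $\Gamma\in I$, and also in $P\in\mathcal P$ under the hypothesis of (b).

**Step 2: The bias.** Since $e(1-\hat e)/\hat e=(1-e)+(e-\hat e)/\hat e$,
$$\mathbb E[\hat\phi_\Gamma-\phi_\Gamma\mid X=x]=(1-e(x))R_\Gamma(F_x,\hat F_x)+\frac{e(x)-\hat e(x)}{\hat e(x)}\,\frac{\Psi_\Gamma(\theta_\Gamma(\hat F_x);F_x)}{\nu_\Gamma(\hat F_x)},\tag{B.2}$$
with the fit held fixed. By (A.1), the last term has $L^1(P_X)$ norm at most $\bar\Gamma\epsilon^{-1}\|\hat e-e\|_2\|w_m\|_2$. This is $o_P(n^{-1/2})$, because $m\ge n/(2\log n)$ and $r+r_e>1/2$. Thus, uniformly in $\Gamma$,
$$|b_\Gamma|\le\int|R_\Gamma(F_x,\hat F_x)|\,dP_X(x)+o_P(n^{-1/2}).\tag{B.3}$$

For the fit on $m=2^j$ observations, let $\mathcal G_j=\{\|w_m\|_2\le j2^{-jr}\}$, so that $P(\mathcal G_j)\to1$. Define
$$B_j(\Gamma)=\mathbb E\Big[1_{\mathcal G_j}\int|R_\Gamma(F_x,\hat F_x)|\,dP_X(x)\Big].$$
Theorem 2.1 and the inequality $\|w_m\|_{1+\alpha}\le\|w_m\|_2$ give
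$$\int B_j\,d\lambda\le8\bar\Gamma^5Ks_0^{-\alpha}(j2^{-jr})^{1+\alpha}.\tag{B.4}$$
When $m_n=2^j$, we have $\sqrt n=O(j2^{j/2})$. Lemma B.1, Markov's inequality and (B.3) now show that $b_\Gamma=o_P(n^{-1/2})$ outside a set $E_1$ of dimension at most $1/(2r)-1$. With (B.1), this proves the limit of $T_{n,\Gamma}$.

**Step 3: The linear expansion.** Let $E_0$ be the set of $\Gamma$ with $\mathbb E[F_X(\{\theta_\Gamma(F_X)\})]>0$. Since $\theta_\Gamma(F_x)$ is strictly decreasing in $\Gamma$, these are probabilities of disjoint events. Hence $E_0$ is countable.

Fix $\Gamma\notin E:=E_0\cup E_1$. By (A.3) and Markov's inequality, for every $t>0$,
$$|\nu_\Gamma(\hat F_x)-\nu_\Gamma(F_x)|\le\bar\Gamma\Big\{F_x\big([\theta_\Gamma(F_x)-t,\theta_\Gamma(F_x)+t]\big)+2\bar\Gamma w_m(x)/t\Big\}.$$
Integrate, let $n\to\infty$, and then let $t\downarrow0$. The left side is thus $o_P(1)$ in $L^1(P_X)$. So is the error in the fitted weight $(1-\hat e)/(\hat e\,\nu_\Gamma(\hat F_x))$, which is bounded by $1/\epsilon$.

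Hölder's inequality and Lemma 2.1 give $\|\hat\phi_\Gamma-\phi_\Gamma\|_2=o_P(1)$. By the conditional Chebyshev inequality, $N^{-1}\sum_{i>m}(\hat\phi_\Gamma-\phi_\Gamma)(O_i)=b_\Gamma+o_P(n^{-1/2})$. Since $m/n\to0$, part (a) follows.

**Step 4: Uniformity.** By (B.1), (B.3) and Markov's inequality, for every $\eta>0$,
$$\sup_t|P(T_{n,\Gamma}\le t)-\Phi(t)|\le o(1)+2\eta/\sigma_0+2\sqrt n\,B_j(\Gamma)/\eta,$$
where $o(1)$ is uniform in $P$ and $\Gamma$. By (B.4), the $\lambda$-integral of the last term tends to zero uniformly in $P$. Letting $\eta\downarrow0$ proves (b). ∎

**Proof of Corollary 3.1.** Under these conditions, local polynomial regression estimates a $p$-smooth regression function in supremum norm at rate $(\log m/m)^{p/(2p+d)}$ [19]. Clip $\hat e$ to $[\epsilon,1]$ and project the fitted outcome probabilities onto the simplex. On a fixed finite set, $W$ and $d_L$ are bounded by a constant times the largest error in these probabilities. Hence Assumption 2 and (3.2) hold for all $r=r_e=r'\in(1/4,p/(2p+d))$. Apply Theorem 3.1 and let $r\uparrow p/(2p+d)$. ∎

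### B.2 Proof of Theorem 3.2

Work on the event $2\bar\Gamma^2\eta_n\le\delta_n$, whose probability tends to one. Fix $x$, and write $\theta,\hat\theta$ for the true and fitted expectiles. For $t$ between them, $|t-\hat\theta|+\eta_n\le\delta_n$, so
$$\hat F_x(\hat\theta-\delta_n)-\eta_n\le F_x(t)\le\hat F_x(\hat\theta+\delta_n)+\eta_n.$$
Thus $|F_x(t)-\hat F_x(\hat\theta-)|\le\hat\kappa_\Gamma(x)+\eta_n$, and (A.2) gives
$$|R_\Gamma(F_x,\hat F_x)|\le\delta_n\hat\kappa_\Gamma(x)+\delta_n^2.$$
We have $\delta_n^2=o(n^{-1/2})$. Since $0\le\hat\kappa_\Gamma\le1$, Chebyshev's inequality gives $\hat\Delta_\Gamma=\delta_n\int\hat\kappa_\Gamma\,dP_X+o_P(n^{-1/2})$. By (B.3), $|b_\Gamma|\le\hat\Delta_\Gamma+o_P(n^{-1/2})$. All the probability bounds used are uniform, so (B.1) proves the coverage claim.

For the length, let $M_\Gamma(t)=\mathbb E\,F_X([\theta_\Gamma(F_X)-t,\theta_\Gamma(F_X)+t])$. On the same event, the definition of $d_L$ gives
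$$\int\hat\kappa_\Gamma\,dP_X\le M_\Gamma(2\delta_n)+2\delta_n.$$
By Lemma 2.1 and Fubini's theorem, $\int M_\Gamma(t)\,\lambda(d\Gamma)\le K(4\bar\Gamma^2t/s_0)^\alpha$. Apply Lemma B.1 with exponent $r'$ to $B_j(\Gamma)=2^{-jr'}M_\Gamma(2^{1-jr'})$. For $2^j\le n<2^{j+1}$, monotonicity gives $\sqrt n\,\delta_nM_\Gamma(2\delta_n)\le2^{(j+1)/2}B_j(\Gamma)$, which completes the proof. ∎

### B.3 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Let $w'_m$ be the Wasserstein error in the control arm. Boundedness and Lemma 2.1 give
$$\sup_\Gamma|\hat\tau_\Gamma(x)-\tau_\Gamma(x)|\le\zeta(x):=C\{w_m(x)+w'_m(x)+|\hat e(x)-e(x)|\},$$
with $\|\zeta\|_2=O_P(m^{-r})$. The fitted rule differs from the optimal one only where $|\tau_\Gamma|\le\zeta$, so
$$0\le V_\Gamma-\int\hat\pi_\Gamma\tau_\Gamma\,dP_X\le\int\zeta\,1\{|\tau_\Gamma|\le\zeta\}\,dP_X.$$
By Lemma 2.1, $\tau_\Gamma(x)$ decreases in $\Gamma$ at speed at least $s_0/(2\bar\Gamma^2)$. The $\lambda$-integral of the right side is therefore at most $C'K\|\zeta\|_2^{1+\alpha}$. Lemma B.1, applied as in Step 2, proves the first claim.

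Next, $\mathbb E[\phi_\Gamma+\phi'_\Gamma\mid X]=\tau_\Gamma(X)$, where $\phi'_\Gamma$ is the true control score. Multiply (B.2) for each arm by $\hat\pi_\Gamma\in\{0,1\}$. Step 2 shows that the conditional mean of the estimator is $\int\hat\pi_\Gamma\tau_\Gamma\,dP_X+o_P(n^{-1/2})$, outside two further sets with the same dimension bound.

The summands are bounded. As in Step 1, their conditional variance is at least $\sigma_0^2\int\hat\pi_\Gamma\,dP_X$. If $V_\Gamma>0$, the first claim shows that this is bounded away from zero with probability tending to one. The conditional central limit theorem finishes the proof. ∎

**Proof of Proposition 3.2.** Put $\beta=1/(1+\Lambda)$. The derivative of $t+\Lambda^{-1}\Psi_{\Lambda^2}(t;F)$ is $(\Lambda-\Lambda^{-1})(\beta-F(t))$ almost everywhere. Hence
$$\tilde R_\Lambda(F,G):=\int\{H_\Lambda(y;G)-H_\Lambda(y;F)\}\,dF(y)=(\Lambda-\Lambda^{-1})\int_{Q_\Lambda(F)}^{Q_\Lambda(G)}(\beta-F(t))\,dt.$$
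If $t$ is strictly between the two quantiles, then $\beta$ is between $F(t)$ and $G(t)$. For fixed $t$, this confines $\Lambda$ to an interval of length at most $4\bar\Gamma^2|F(t)-G(t)|$. By Fubini's theorem and Hölder's inequality,
$$\int|\tilde R_\Lambda(F,G)|\,\lambda(d\Lambda)\le4\bar\Gamma^3K\int|F-G|^{1+\alpha}dt\le4\bar\Gamma^3K\,\|F-G\|_{L^1}^{1-\alpha}\|F-G\|_{L^2}^{2\alpha}.$$
For $\alpha=1$ this reflects the classical representation of the squared $L^2$ distance as an integrated excess quantile loss [8].

The conditional bias of (3.3) at $x$ is
$$(1-e(x))\tilde R_\Lambda(F_x,\hat F_x)+\frac{e(x)-\hat e(x)}{\hat e(x)}\int H_\Lambda(y;\hat F_x)\,d(F_x-\hat F_x)(y),$$
and the last integral is at most $\bar\Gamma w_m(x)$ in absolute value. Step 2 therefore applies, with the preceding inequality in place of (2.2).

Step 1 also applies. The score is increasing in $Y$ with slope at least one when $Z=1$, and $|Q_\Lambda(G)|\le(1+\bar\Gamma)\int|y|\,dG$ by Markov's inequality. ∎

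## C Proof of Theorem 4.1

For $f:[0,1]^d\to[1/2,\bar\Gamma+1]$, let $P_f$ have uniform $X$, an independent fair $Z$, and $F_x=F^{f(x)}$ from Example 1. Control outcomes are uniform on $\{-1,0,1\}$. Then
$$\mu_\Gamma(P_f)=\int g_\Gamma(f(x))\,dx,\qquad g_\Gamma(t)=\tfrac12\{a(t-1)+\theta_\Gamma(F^t)\}.$$
By (2.1), uniformly in $\Gamma\in[\Gamma_0,\bar\Gamma]$, the function $g_\Gamma$ is Lipschitz and
$$g_\Gamma(t)=c_0+c_1(t-\Gamma)+c_2|t-\Gamma|+O((t-\Gamma)^2).\tag{C.1}$$
The coefficients depend on $\Gamma$ and are bounded, and $|c_2|$ is bounded away from zero.

We construct a random $f$ that has plateaus near many values of $\Gamma$, at every scale. On each plateau we hide one bit that affects $\mu_\Gamma$ but cannot be recovered from a sample of the corresponding size.

**Step 1: Plateaus.** Start from $[0,1]^d$ at level $0$. Cubes at level $k$ have side $2^{-k}/(k+1)$. To form them, divide each cube at level $k-1$ into $2^d$ equal subcubes, of side $2^{-k}/k$, and take a concentric closed cube $Q$ in each. Label siblings by digits $j(Q)\in\{0,\dots,2^d-1\}$.

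Within its subcube, $Q$ is surrounded by a collar of width $2\ell_k$, where
$$\ell_k=\frac{2^{-k}}{4k(k+1)}.$$
Choose a smooth function $\chi_Q$ with values in $[0,1]$ that equals one within sup-distance $\ell_k$ of $Q$, vanishes beyond distance $3\ell_k/2$, and has derivatives of order $i$ of size $O(\ell_k^{-i})$. Choose an open cube $A_Q$ of side $\ell_k$ that is disjoint from $Q$ and lies within distance $\ell_k$ of it. The sets $A_Q$, over all cubes and levels, are pairwise disjoint.

For a sequence with $0\le\rho_{k+1}\le2^{-d}\rho_k$ and $2^d\rho_1\le\bar\Gamma-\Gamma_0$, define
$$f_0=\Gamma_0+\sum_{k\ge1}\rho_k\sum_{Q\text{ at level }k}j(Q)\chi_Q.$$
This function takes values in $[\Gamma_0,\bar\Gamma]$. If $Q$ has ancestry $Q_1\supset\dots\supset Q_k=Q$, then on $A_Q$ it equals the constant $\gamma_Q=\Gamma_0+\sum_{i\le k}\rho_i\,j(Q_i)$.

**Step 2: Hidden bits.** For $\omega\in\{0,1\}$, let $\pi_{k,\omega}$ be the law of $(B-k)/k$, where $B\sim\mathrm{Bin}(2k,1/2)$ is conditioned on $B-k\equiv\omega\pmod2$. Then
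$$\pi_{k,0}-\pi_{k,1}=2\cdot4^{-k}\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}\delta_{i/k}.$$
This is a finite difference of order $2k$, so the two laws have equal moments of all orders below $2k$. Summing by parts twice gives
$$\Big|\int|t|\,d(\pi_{k,0}-\pi_{k,1})\Big|=\frac{4^{1-k}}k\binom{2k-2}{k-1}\asymp k^{-3/2}.\tag{C.2}$$

Divide each $A_Q$ at level $k$ into $M_k^d$ cells of side $h_k$, where
$$M_k=k^4/\ell_k\in\mathbb N,\qquad h_k=\ell_k^2/k^4.$$
Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\varphi_C$ be its copy rescaled to the cell $C$. Draw independent fair bits $\omega_Q$. Given the bits, draw independent $\xi_C\sim\pi_{k,\omega_Q}$ for the cells $C\subset A_Q$. Set
$$f=f_0+\sum_{k\ge k_0}u_k\sum_{Q\text{ at level }k}\ \sum_{C\subset A_Q}\xi_C\,\varphi_C,$$
with the following parameters for the three parts of the theorem.

| Part | $u_k$ | $\rho_k$ |
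|---|---|---|
| (a) | $2^{-k^2}$ | $0$ |
| (b) | $h_k^p/k^2$ | $c\,u_k/k^2$, with $c>0$ small |
| (c) | $h_k^p/k^2$ | $(\bar\Gamma-\Gamma_0)2^{-dk}$ |

In (b), $\rho_{k+1}/\rho_k\le4^{-p}\le2^{-d}$, as required in Step 1. In all cases
$$\rho_k=O(u_k/k^2).\tag{C.3}$$
For (c), this follows from $u_k=4^{-pk}k^{-O(1)}$ and $2p<d$.

Take $k_0$ large enough that $f$ stays in $[1/2,\bar\Gamma+1]$. Within each level the $\chi_Q$ have disjoint supports, as do the $\varphi_C$. Level $k$ therefore contributes $O(\rho_k\ell_k^{-p}+u_kh_k^{-p})$ to the Hölder norm of order $p$. This is summable in (b) and (c), and it is summable for every $p$ in (a). Thus every realization $P_f$ belongs to the required class, with nonrandom smoothness bounds.

**Step 3: The sensitivity parameters.** Let $\lambda$ be the law of
$$\Gamma=\Gamma_0+\sum_{k\ge1}\rho_kj_k,\tag{C.4}$$
where the digits $j_k$ are independent and uniform. In (a), $\lambda$ is a point mass at $\Gamma_0$. In (c), it is uniform on $[\Gamma_0,\bar\Gamma]$.

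The inequality $(2^d-1)\rho_i\le\rho_{i-1}-\rho_i$ telescopes. It shows that $\Gamma\in[\gamma_Q,\gamma_Q+\rho_k]$ when $Q$ has digits $j_1,\dots,j_k$. It also shows that the values $\gamma_Q$ at level $k$ are at least $\rho_k$ apart. So in (b), an interval of length at most $\rho_k$ has $\lambda$-mass at most $3\cdot2^{-dk}$. Since $\rho_k=4^{-pk}k^{-O(1)}$, for every $\alpha<d/(2p)$ the measure $\lambda$ is $(K,\alpha)$-diffuse for some $K$. Every Borel set of full $\lambda$-measure then has dimension at least $d/(2p)$.

In all three cases, it now suffices to find $f$ such that the estimator fails at $(P_f,\Gamma)$ for $\lambda$-almost every $\Gamma$.

**Step 4: Each bit changes the bound.** Fix $\Gamma$ of the form (C.4), and let $Q$ be its cube at a large level $k$. Condition on all the variables defining $f$ except $\omega_Q$ and the $\xi_C$ with $C\subset A_Q$. Then $\mu_\Gamma(P_f)$ is a known constant plus
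$$S=\sum_{C\subset A_Q}\int_Cg_\Gamma(\gamma_Q+u_k\xi_C\varphi_C(x))\,dx.$$
By (C.1), the integrand equals
$$c_0+c_1u_k\xi_C\varphi_C+c_2u_k|\xi_C|\varphi_C+O(\rho_k+u_k^2).$$
The linear term has the same expectation under both values of the bit. By (C.2) and (C.3), for a constant $c'>0$ and all large $k$,
$$\big|\mathbb E[S\mid\omega_Q=0]-\mathbb E[S\mid\omega_Q=1]\big|\ge4\Delta_k,\qquad\Delta_k:=c'u_k\ell_k^dk^{-3/2}.$$
Independence and the Lipschitz property give $\operatorname{Var}(S\mid\omega_Q)=O(u_k^2\ell_k^{2d}/M_k^d)=o(\Delta_k^2)$.

**Step 5: The bit cannot be recovered.** The probabilities of $F^t$ are affine in $t$ and bounded away from zero. Hence
$$\frac{dF^{\gamma_Q+t}}{dF^{\gamma_Q}}(y)=1+t\,\varsigma(y),$$
where $\varsigma$ has mean zero under $F^{\gamma_Q}$ and variance at most a constant $v$. Consider the sample size $n_k=\lfloor(vh_k^du_k^2)^{-1}\rfloor$.

Condition also on all $(X_i,Z_i)$. Under either value of $\omega_Q$, the outcomes in different cells of $A_Q$ are independent. The remaining outcomes are independent of these, and their law does not depend on the bit. If cell $C$ contains $N_C$ treated observations, their likelihood ratio relative to $F^{\gamma_Q}$ is
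$$\prod_i\{1+\xi_Cu_k\varphi_C(X_i)\varsigma(Y_i)\}.$$
Expand this product over subsets of the observations. The terms are orthogonal. After averaging over $\xi_C$, those of degree below $2k$ agree under the two values of the bit. The squared total variation distance for this cell is therefore at most
$$\sum_{l\ge2k}\binom{N_C}l(vu_k^2)^l.$$
Since $\mathbb E\binom{N_C}l\le(n_kh_k^d)^l/l!$, its expectation is at most $\sum_{l\ge2k}1/l!\le2/(2k)!$. Summing over cells, the total variation distance between the two laws of the whole sample is at most
$$M_k^d\sqrt{2/(2k)!}.$$
This tends to zero, because $M_k$ grows only exponentially.

**Step 6: One distribution for all sample sizes.** Define
$$\Pi_k(f,\Gamma)=P_f\big(|\tilde\mu_{n_k}(\Gamma)-\mu_\Gamma(P_f)|\ge\Delta_k\big).$$
Guess $\omega_Q$ by choosing the conditional mean of $\mu_\Gamma(P_f)$ that is closer to the estimate. By Step 4, an incorrect guess requires either an estimation error of at least $\Delta_k$ or the event $|S-\mathbb E[S\mid\omega_Q]|\ge\Delta_k$, which has probability $o(1)$. By Step 5, every guess is incorrect with probability at least $1/2-o(1)$. Both bounds are uniform in the variables fixed in Step 4.

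Let $\mathcal A_i$ be generated by the variables defining $f$ at levels up to $i$. We have shown that $\mathbb E[\Pi_k\mid\mathcal A_i]\ge1/2-o(1)$ as $k\to\infty$. The reverse Fatou lemma gives
$$\mathbb E\big[\limsup_k\Pi_k\mid\mathcal A_i\big]\ge\tfrac12.$$
Letting $i\to\infty$, martingale convergence shows that $\limsup_k\Pi_k(f,\Gamma)\ge1/2$ for almost every $f$. By Fubini's theorem, there is a single $f$ for which this holds at $\lambda$-almost every $\Gamma$. Finally,
$$\sqrt{n_k}\,\Delta_k\asymp h_k^{-d/2}\ell_k^d\,k^{-3/2}=k^{2d-3/2}\to\infty,$$
so the estimator fails at each such $\Gamma$. This proves (a), (b) and (c).

**Step 7: The marginal sensitivity model.** Let $F^t$ be Bernoulli($t$) and put $\gamma=\Lambda/(1+\Lambda)$. The bound is $\int g_\gamma(f(x))\,dx$, where
$$g_\gamma(t)=\tfrac12\big[t+\max\{t/\Lambda,\ 1-\Lambda+\Lambda t\}\big].$$
This function has a kink at $t=\gamma$ and satisfies (C.1) with $\gamma$ in place of $\Gamma$. Run Steps 1–6 on the image of $[\Gamma_0,\bar\Gamma]$ under $\Lambda\mapsto\gamma$, with $k_0$ large enough that $f$ stays in a compact subinterval of $(0,1)$. This change of parameter is bi-Lipschitz, so it preserves Hausdorff dimension and null sets. ∎
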